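\documentclass[1p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bog}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\begin{frontmatter}

\title{Optimal a priori error estimates for velocity and pressure in a restarted Deep Ritz method for the Stokes problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the \emph{Deep Ritz} method for the Stokes equations with penalized divergence, penalized boundary values and Monte Carlo quadrature. For networks of bounded Sobolev norm we sharpen the a priori estimate of Minakowski and Richter, uniformly in both penalties, and show that a single training run cannot converge faster than $N^{-1/2}$. Our main result is that restarting the method on its residual, with a pressure update, gives the optimal rate. On any bounded Lipschitz domain in $\R^d$ and for solutions in $H^s\times H^{s-1}$, $s\ge2$, a total of $N$ quadrature points yields the error $O((\log N/N)^{(s-1)/d})$, in $H^1$ for the velocity and in $L^2$ for the pressure. No randomized algorithm using $N$ values of the right hand side improves on $N^{-(s-1)/d}$. For $d\ge3$, stratified points attain exactly this order.
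\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Neural networks are by now widely used as trial functions for partial differential equations. In the \emph{Deep Ritz} method of E and Yu~\cite{EYu} they are trained on a Monte Carlo approximation of an energy. We ask how many quadrature points this method needs for incompressible flow, and whether it can deliver the pressure.

\paragraph{Learning solutions of the Stokes equations}
Consider
\begin{equation}\label{stokes}
-\Delta v+\nabla p=f,\quad \div v=0\ \text{ in }\Omega\subset\R^d,\qquad v=0\ \text{ on }\Gamma=\partial\Omega .
\end{equation}
Minakowski and Richter~\cite{MR} treat both constraints by penalties and use the energy
\begin{equation}\label{energy}
E_{\lambda,\alpha}(w)=\frac12\|\nabla w\|^2-(f,w)+\frac\alpha2\|\div w\|^2+\frac\lambda2|w|_\Gamma^2 .
\end{equation}
For $d=2$, assuming $H^2$-regularity of the exact and the penalized solution, their Lemmas~4 and~5 give
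\begin{equation}\label{old}
\|\nabla(v-v_\N)\|\lesssim \eps_\N+\alpha^{-1/2}+\lambda^{-1/2}+N^{-1/4}.
\end{equation}
Here $v_\N$ is the network trained on $N$ points, $\eps_\N$ is the approximation error, and the constant depends on the $C^1$-norm of $v_\N$. No pressure is obtained. It is this a priori estimate that we improve.

\paragraph{Known convergence rates}
Later work on the \emph{Deep Ritz} method is mostly about scalar equations, see the survey~\cite{JWYZ}. The boundary penalty is analyzed in~\cite{MZ} with exact integrals and in~\cite{Duan} with sampling. For solutions of smoothness $s$, localization gives the $H^1$-error $N^{-(s-1)/(d+2s-2)}$ up to logarithms. This is due to Lu et al.~\cite{Lu} for exactly imposed Dirichlet values and to Xu, Li and Huang~\cite{XLH} for Neumann problems. A modified method with Fourier trial functions reaches $N^{-(s-1)/(d+2s-4)}$, which is optimal if the values of $f$ are noisy~\cite{Lu}.

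In~\cite{MR}, and here, $f$ is evaluated exactly. For deterministic points and $f\in H^{s-2}\subset C(\overline\Omega)$, the optimal rate for the Laplace problem is then $N^{-(s-2)/d}$. It is attained by the consistent collocation losses of Bonito et al.~\cite{BDPS}, who also control a smoothness norm of the network. Mishra and Khan~\cite{MK} extend this approach to the Oseen equations. That random points can gain a further factor $N^{-1/d}$ for scalar problems, with specially constructed algorithms, is known from the work of Heinrich~\cite{Heinrich}.

\paragraph{Main results}
We work with arbitrary sets of networks that are bounded in $H^m$, where $m>d/2+1$. For the unchanged loss of~\cite{MR}, Theorem~\ref{thm:single} replaces~\eqref{old} by the root mean square bound
\[
\eps_\N+\alpha^{-1}+\lambda^{-1/2}+N^{-(m-1)/(2m-2+d)},
\]
with $\lambda^{-1}$ in place of $\lambda^{-1/2}$ on $C^{1,1}$ domains. The last exponent exceeds $1/4$, and the constant depends neither on the penalties nor on the size of the network.

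A single run cannot get below $N^{-1/2}$ (Lemma~\ref{lem:barrier}). We therefore restart the method $O(\log N)$ times, each time with the current residual as right hand side. Our main result, Theorem~\ref{thm:main}, is
\begin{equation}\label{new}
\Big(\E\big[\|v-v_L\|_{H^1}^2+\|p-p_L\|_{L^2/\R}^2\big]\Big)^{1/2}\le C\Big(\frac{\log N}{N}\Big)^{(s-1)/d}.
\end{equation}
Here $N$ counts all interior and boundary points of all runs. The estimate holds for every $d\ge2$, every $s\ge2$ and every bounded Lipschitz domain. The penalty $\alpha$ stays fixed. The networks need not be solenoidal, vanish on $\Gamma$ or satisfy a discrete inf-sup condition, and no regularity of penalized or adjoint solutions is used.

The exponent in~\eqref{new} exceeds the \emph{Deep Ritz} exponent of~\cite{Lu,XLH} and the collocation exponent for all $s\ge2$, and that of the modified method for $s>2$. By Theorem~\ref{thm:lower} it is optimal among all randomized algorithms, for each of the two unknowns. To our knowledge it has not been obtained before for a neural network approximation of the Stokes problem.

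\paragraph{Iterated training}
The ingredients of the restart are classical. The pressure update is that of the augmented Lagrangian method~\cite{FG}, which has been used for boundary conditions of networks in~\cite{HWZ,MPP}. Successive training on residuals appears in~\cite{ACLP}, and reducing Monte Carlo variance in this way is the idea of sequential control variates~\cite{GM}. Herrera et al.~\cite{RUNN} observe that the variance in such iterations decays for strong formulations and persists for weak ones. We keep the Ritz energy, but insert the residual in strong form. The new step is a proof that one sampled minimization over a nonlinear set reduces both errors by a fixed factor (Lemma~\ref{lem:step}).

\paragraph{Outline of the article}
Section~\ref{sec:single} estimates the model error and the generalization error of one run. Section~\ref{sec:restart} introduces the restarts and proves~\eqref{new}. Lower bounds follow in Section~\ref{sec:lower}, admissible architectures in Section~\ref{sec:net}, and a discussion of limitations in Section~\ref{sec:conc}.

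\section{Deep Ritz approximation of the Stokes equations}\label{sec:single}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain with outer normal $n$. Fix an integer $m>d/2+1$ and a real number $s\in[2,m]$. We write $\|\cdot\|$, $|\cdot|_\Gamma$ and $\|\cdot\|_j$ for the norms of $L^2(\Omega)$, $L^2(\Gamma)$ and $H^j(\Omega)$, and set $\|q\|_{j,*}=\inf_{c\in\R}\|q-c\|_j$. Throughout, the solution of~\eqref{stokes} is assumed to satisfy
\begin{equation}\label{reg}
\|v\|_s+\|p\|_{s-1}\le B,\qquad \int_\Omega p=0 .
\end{equation}
For $s=2$ this is the assumption made on $(v,p)$ in~\cite{MR}. Unless stated otherwise, constants hidden in $\lesssim$ and $\simeq$ depend only on $\Omega$, $m$, $s$ and the constant $C_a$ in~\eqref{approx} below.

We use three standard facts. First, with $S_\delta=\{x\in\Omega:\operatorname{dist}(x,\Gamma)<\delta\}$,
\begin{equation}\label{trace}
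|g|_\Gamma^2+\delta^{-1}\|g\|_{L^2(S_\delta)}^2\lesssim\|g\|\,\|g\|_1\qquad\forall g\in H^1(\Omega),\ \delta>0 .
\end{equation}
This is the one-dimensional inequality $\|g\|_{L^\infty}^2\lesssim\|g\|_{L^2}\|g\|_{H^1}$, applied in the graph direction of each boundary chart. Second, the Bogovskii operator $\Bog$ maps functions $g\in L^2(\Omega)$ of mean zero to $H^1_0(\Omega)^d$, with
\begin{equation}\label{bog}
\div\Bog g=g,\qquad\|\Bog g\|_1\lesssim\|g\| .
\end{equation}
If also $g\in C_c^\infty(\Omega)$, then $\Bog g\in C_c^\infty(\Omega)^d$ and $\|\Bog g\|_m\lesssim\|g\|_{m-1}$, see~\cite[Section III.3]{Galdi}. Third, Stein's extension to $\R^d$ is bounded in all $H^a$, $a\ge0$. Cutting off the frequencies of the extension above $1/h$, where $0<h\lesssim1$, gives a smooth function $g^h$ with
\begin{equation}\label{smooth}
\|g-g^h\|_j\lesssim h^{a-j}\|g\|_a\quad(j\le a),\qquad\|g^h\|_j\lesssim h^{a-j}\|g\|_a\quad(j\ge a).
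\end{equation}

\subsection{Loss function and model error}

Draw $N^{in}$ points $x_i\in\Omega$ and $N^{bnd}$ points $y_i\in\Gamma$, independently and uniformly, and put
\[
(g,g')_N=\frac{|\Omega|}{N^{in}}\sum_i g(x_i)\cdot g'(x_i),\qquad
\langle g,g'\rangle_N=\frac{|\Gamma|}{N^{bnd}}\sum_i g(y_i)\cdot g'(y_i).
\]
The associated seminorms are $\|\cdot\|_N$ and $|\cdot|_N$. For fixed $L^2$-functions they are defined almost surely.

To cover the restarts, we fix a \emph{starting pair} $(v_-,p_-)\in H^2(\Omega)^d\times H^1(\Omega)$ with residual $r=f+\Delta v_--\nabla p_-$. For $\alpha,\lambda\ge1$ the loss is
\begin{equation}\label{loss}
F(w)=\frac12\|\nabla(w-v_-)\|_N^2-(r,w)_N+\frac\alpha2\|\div w\|_N^2+\frac\lambda2|w|_N^2 .
\end{equation}
For $(v_-,p_-)=0$ this is the Monte Carlo version of~\eqref{energy} studied in~\cite{MR}.

For any constant $c$, define the errors in pressure, stress and traction by
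\[
\pi=p+c-p_-,\qquad\sigma=\nabla(v-v_-)-\pi I,\qquad t=\sigma n .
\]
Then $\div\sigma=-r$. Let
\[
D(w)^2=\|\nabla(w-v)\|^2+\alpha\|\div w+\pi/\alpha\|^2+\lambda|w+t/\lambda|_\Gamma^2,
\]
and let $D_N$ be the same expression with the discrete seminorms. Completing the three squares in~\eqref{loss} gives
\begin{equation}\label{identity}
\begin{aligned}
F(w)&=\tfrac12D_N(w)^2+\Lambda(w)+\text{const},\\
\Lambda(w)&=(\sigma,\nabla w)_N+(\div\sigma,w)_N-\langle\sigma n,w\rangle_N ,
\end{aligned}
\end{equation}
where the constant does not depend on $w$. The linear form $\Lambda$ contains no penalty parameter, and $\E\Lambda(w)=0$ by the divergence theorem.

Let $v_{\lambda,\alpha}$ minimize~\eqref{energy} over $H^1(\Omega)^d$, and let $\|w\|_{\lambda,\alpha}^2=\|\nabla w\|^2+\alpha\|\div w\|^2+\lambda|w|_\Gamma^2$. The next lemma uses the classical multiplier argument for penalty methods, compare~\cite{Maury,MZ}.

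\begin{lemma}[Model error]\label{lem:model}
Let $\mu=\alpha^{-1}+\lambda^{-1/2}$, or $\mu=\alpha^{-1}+\lambda^{-1}$ if $\Gamma$ is of class $C^{1,1}$. For $(v_-,p_-)=0$ there is a constant $c$ with $|c|\lesssim B$ such that
\[
D(w)\lesssim\|w-v_{\lambda,\alpha}\|_{\lambda,\alpha}+\mu B\qquad\forall w\in H^1(\Omega)^d .
\]
In particular, $\|\nabla(v-v_{\lambda,\alpha})\|\lesssim\mu B$.
\end{lemma}

\begin{proof}
With exact integrals, \eqref{identity} reads $E_{\lambda,\alpha}=\frac12D^2+\text{const}$. Hence $D(w)^2=\|w-v_{\lambda,\alpha}\|_{\lambda,\alpha}^2+\min D^2$, and it remains to bound the minimum. For $c=0$,
\[
D(v-\Bog p/\alpha)^2=\alpha^{-2}\|\nabla\Bog p\|^2+\lambda^{-1}|t|_\Gamma^2\lesssim(\alpha^{-2}+\lambda^{-1})B^2 .
\]
If $\Gamma$ is $C^{1,1}$, extend $n$ to a Lipschitz field on $\overline\Omega$ and define $c$ by
\[
c\Big(\frac{|\Omega|}\alpha+\frac{|\Gamma|}\lambda\Big)=\frac1\lambda\int_\Gamma(\partial_nv-pn)\cdot n .
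\]
Then $|c|\lesssim B$. The field $z_1=-\sigma n/\lambda$ satisfies $\|z_1\|_1\lesssim B/\lambda$, and $\div z_1+\pi/\alpha$ has mean zero by the choice of $c$. For $z=z_1-\Bog(\div z_1+\pi/\alpha)$ both penalty terms of $D(v+z)$ vanish. Thus $D(v+z)=\|\nabla z\|\lesssim(\alpha^{-1}+\lambda^{-1})B$.
\end{proof}

\subsection{Generalization error}

The trained network depends on the quadrature points, so we need quadrature estimates that hold uniformly. We say that the points \emph{resolve} the length $k$ if
\[
N^{in}\ge k^{-d}\log(1/k),\qquad N^{bnd}\ge k^{1-d}\log(1/k).
\]
We use the following case of the sampling inequality of Arcang\'eli, L\'opez de Silanes and Torrens~\cite{ALT}, which applies since $m-1>d/2$. If $\delta$ is small enough and every point of $\Omega$ is within distance $\delta$ of a finite set $\mathcal X\subset\overline\Omega$, then
\begin{equation}\label{alt}
\|g\|^2\lesssim\delta^d\sum_{x\in\mathcal X}|g(x)|^2+\delta^{2m-2}\|\nabla^{m-1}g\|^2\qquad\forall g\in H^{m-1}(\Omega).
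\end{equation}

\begin{lemma}[Discrete norms]\label{lem:sampling}
There is $k_0\in(0,1/e]$ with the following property. If the points resolve $k\le k_0$, there is an event $G$ with $\mathbb P(G^c)\le k^{2m}$ on which, for all $g\in H^{m-1}(\Omega)$ and $\phi\in H^m(\Omega)$,
\begin{align}
\|g\|&\lesssim\|g\|_N+k^{m-1}\|g\|_{m-1,*},\label{sa}\\
\|g\|_N&\lesssim\|g\|+k^{m-1}\|g\|_{m-1},\label{sb}\\
\|\phi\|_1&\lesssim\|\nabla\phi\|_N+|\phi|_N+k^{m-1}\|\phi\|_m.\label{sc}
\end{align}
The first two estimates need no condition on $N^{bnd}$.
\end{lemma}

\begin{proof}
Let $\delta=Kk$ with a constant $K\ge1$. Let $U_j$ and $V_j$ be the balls of radius $\delta$ around maximal $\delta$-separated subsets of $\Omega$ and of $\Gamma$. They cover these sets with bounded overlap. For small $\delta$ we have $|U_j\cap\Omega|\simeq\delta^d$ and $|V_j\cap\Gamma|\simeq\delta^{d-1}$.

Let $G$ be the event that the number of $x_i$ in each $U_j$, and of $y_i$ in each $V_j$, lies between $1/2$ and $3/2$ times its expectation. These expectations are at least $c_0K^{d-1}\log(1/k)$ with $c_0=c_0(\Omega)>0$. Chernoff's bound gives $\mathbb P(G^c)\lesssim k^{-d+c_0K^{d-1}/12}$. We fix $K$ large and then $k_0$ small, so that $\mathbb P(G^c)\le k^{2m}$.

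On $G$, pick in each $U_j$ a point $x_{i(j)}$ at which $|g(x_i)|$ is smallest. Then $\delta^d\sum_j|g(x_{i(j)})|^2\lesssim\|g\|_N^2$, and~\eqref{alt} with $2\delta$ gives~\eqref{sa}.

Next, extend $g$ to $\R^d$. The scaled embedding $H^{m-1}\subset L^\infty$ on each ball and the bounded overlap yield
\begin{equation}\label{local}
\delta^d\sum_j\sup_{U_j}|g|^2+\delta^d\sum_j\sup_{V_j}|g|^2\lesssim\|g\|_{L^2(\R^d)}^2+\delta^{2m-2}\|g\|_{H^{m-1}(\R^d)}^2 .
\end{equation}
With the upper bound on the number of points per ball, this gives~\eqref{sb}.

Finally, extend $\phi$. For $y,y_i\in V_j$ we have $|\phi(y)|\le|\phi(y_i)|+2\delta\sup_{V_j}|\nabla\phi|$. We square, average over $y_i$, integrate over $y\in V_j\cap\Gamma$ and apply~\eqref{local} to $\nabla\phi$:
\[
|\phi|_\Gamma^2\lesssim|\phi|_N^2+\delta\big(\|\phi\|_1^2+\delta^{2m-2}\|\phi\|_m^2\big).
\]
Insert this, and~\eqref{sa} for $\nabla\phi$, into Friedrichs' inequality $\|\phi\|_1^2\lesssim\|\nabla\phi\|^2+|\phi|_\Gamma^2$. For small $k_0$ the term $\delta\|\phi\|_1^2$ is absorbed, and~\eqref{sc} follows.
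\end{proof}

We equip $H^m(\Omega)^d$ with the Hilbert norm $\tn\phi^2=\|\phi\|_1^2+k^{2m-2}\|\phi\|_m^2$. Let $\omega_k=k^{2-d}$ for $d\ge3$ and $\omega_k=\log(1/k)$ for $d=2$.

\begin{lemma}[Monte Carlo quadrature]\label{lem:mc}
For $k\le k_0$, the dual norm $Z=\sup_{\phi\ne0}|\Lambda(\phi)|/\tn\phi$ satisfies
\[
\E Z^2\lesssim\zeta^2:=\frac{k^{-d}\|\sigma\|^2+\omega_k\|\sigma\|_1^2}{N^{in}}+\frac{\omega_k\|\sigma\|\,\|\sigma\|_1}{N^{bnd}} .
\]
\end{lemma}

\begin{proof}
Let $a(\xi)=1+|\xi|^2+k^{2m-2}|\xi|^{2m}$. Splitting at $|\xi|=1/k$ and using $2m-2>d$, we find $\int a^{-1}\lesssim\omega_k$ and $\int|\xi|^2a^{-1}\lesssim k^{-d}$. Extension, Fourier inversion and the Cauchy--Schwarz inequality give
\[
\|\phi\|_{L^\infty}^2\lesssim\omega_k\tn\phi^2,\qquad\|\nabla\phi\|_{L^\infty}^2\lesssim k^{-d}\tn\phi^2 .
\]
The form $\Lambda$ is a sum of independent random elements of the dual Hilbert space, one for each point, and $\E\Lambda=0$. So $\E Z^2$ is the sum of their variances, which is at most the sum of their second moments:
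\[
\E Z^2\lesssim\frac{k^{-d}\|\sigma\|^2+\omega_k\|\div\sigma\|^2}{N^{in}}+\frac{\omega_k|\sigma|_\Gamma^2}{N^{bnd}} .
\]
Now apply~\eqref{trace}.
\end{proof}

A \emph{$\tau$-minimizer} of a loss is an admissible function whose loss exceeds the infimum by at most $\tau^2$. Such functions are always assumed to be selected measurably.

\begin{lemma}[Generalization and approximation error]\label{lem:gen}
Let $W$ be any subset of $\{w:\|w\|_m\le R\}$, let the points resolve $k\le k_0$, and let $v_+$ be a $\tau$-minimizer of $F$ in $W$. For every fixed $w\in W$,
\[
\E\big[\|v_+-w\|_1^2+D_N(v_+)^2\big]\lesssim D(w)^2+\tau^2+R^2k^{2m-2}+\zeta^2 .
\]
\end{lemma}

\begin{proof}
Let $\phi=v_+-w$ and $\rho=R(k^{m-1}+\mathbf 1_{G^c})$, so that $\E\rho^2\lesssim R^2k^{2m-2}$. Since $\lambda\ge1$, the triangle inequality gives $\|\nabla\phi\|_N+|\phi|_N\lesssim D_N(v_+)+D_N(w)$. Using $\|\phi\|_m\le2R$, and~\eqref{sc} on $G$, we obtain
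\begin{equation}\label{coercive}
\tn\phi\lesssim D_N(v_+)+D_N(w)+\rho .
\end{equation}
By~\eqref{identity}, the inequality $F(v_+)\le F(w)+\tau^2$ implies
\[
D_N(v_+)^2\le D_N(w)^2+2\tau^2+2Z\tn\phi .
\]
Inserting~\eqref{coercive} and using Young's inequality, we get
\[
D_N(v_+)^2+\tn\phi^2\lesssim D_N(w)^2+\tau^2+\rho^2+Z^2 .
\]
Take expectations, and use $\E D_N(w)^2=D(w)^2$ and Lemma~\ref{lem:mc}.
\end{proof}

\begin{theorem}[Error of a single run]\label{thm:single}
Let $W$ be any set of networks with $\|w\|_m\le R$, and let $\eps_\N=\inf_{w\in W}\|w-v_{\lambda,\alpha}\|_{\lambda,\alpha}$. Let $v_\N$ be a $\tau$-minimizer in $W$ of~\eqref{loss} with $(v_-,p_-)=0$. Then, for all $\alpha,\lambda\ge1$ and $N=\min\{N^{in},N^{bnd}\}$,
\[
\big(\E\|v-v_\N\|_1^2\big)^{1/2}\lesssim\eps_\N+\tau+\mu B+(B+R)\,N^{-(m-1)/(2m-2+d)} .
\]
\end{theorem}

\begin{proof}
Take $k=N^{-1/(2m-2+d)}$. If $k>k_0$, the claim follows from $\|v-v_\N\|_1\lesssim B+R$. Otherwise the points resolve $k$. With $c$ from Lemma~\ref{lem:model} we have $\|\sigma\|_1\lesssim B$, hence $\zeta^2\lesssim B^2k^{-d}/N=B^2k^{2m-2}$. Friedrichs' inequality gives $\|w-v\|_1\lesssim D(w)+|t|_\Gamma/\lambda\lesssim D(w)+\mu B$. Combine Lemmas~\ref{lem:model} and~\ref{lem:gen} and take the infimum over $w\in W$.
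\end{proof}

\section{Error estimates for the restarted method}\label{sec:restart}

The quantity $\zeta$ is controlled by the stress error $\sigma$ of the starting pair. A good starting pair therefore reduces the quadrature error. Since $\sigma$ contains $\pi$, we have to improve the pressure along with the velocity.

\subsection{Restarting on the residual}

For $k\in(0,1]$ let $V_k\subset H^m(\Omega)$ be a set of scalar network functions that is invariant under adding constants. We assume only the following approximation property: for $j\in\{m-1,m\}$ and each $g\in H^j(\Omega)$ there is $g_k\in V_k$ with
\begin{equation}\label{approx}
\|g-g_k\|_i\le C_a\,k^{j-i}\|g\|_j,\qquad i=0,\dots,j .
\end{equation}
Section~\ref{sec:net} shows that $O(k^{-d})$ weights suffice. No upper bound on the size is imposed.

Fix $\alpha$ and put $A=\alpha^2$. On level $\ell\ge0$ set
\begin{equation}\label{param}
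\begin{gathered}
h_\ell=2^{-\ell},\qquad k_\ell=h_\ell/A,\qquad\lambda_\ell=1/k_\ell,\\
\eps_\ell=AB\,h_\ell^{s-1},\qquad R_\ell=\eps_\ell h_\ell^{1-m},\qquad\tau_\ell=\eps_\ell/\alpha .
\end{gathered}
\end{equation}
The trial sets for velocity and pressure are
\[
W_\ell=\{w\in V_{k_\ell}^d:\|w\|_m\le R_\ell\},\qquad Q_\ell=\{q\in V_{k_\ell}:\|q\|_{m-1,*}\le R_\ell\}.
\]
Start with $(v_0,p_0)=0$ and, for $\ell=1,2,\dots$, proceed as follows.
\begin{enumerate}
\item Draw $N_\ell^{in}=\lceil Ak_\ell^{-d}\log(1/k_\ell)\rceil$ new interior points and $N_\ell^{bnd}=\lceil Ak_\ell^{1-d}\log(1/k_\ell)\rceil$ new boundary points.
\item Let $v_\ell$ be a $\tau_\ell$-minimizer in $W_\ell$ of the loss~\eqref{loss}, with penalties $\alpha,\lambda_\ell$ and starting pair $(v_{\ell-1},p_{\ell-1})$.
\item Let $p_\ell$ be a $\tau_\ell$-minimizer in $Q_\ell$ of $\|q-(p_{\ell-1}-\alpha\div v_\ell)\|_N^2$, on the same interior points.
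\end{enumerate}
Only first derivatives of the network being trained enter the loss. Second derivatives are taken of the frozen network $v_{\ell-1}$, once per point.

\subsection{Estimating the velocity and the pressure}

The set $W_\ell$ is not a vector space, so Galerkin orthogonality and a discrete inf-sup condition are not available. We control the pressure by comparing $v_\ell$ with a single network, close to $v+z/\alpha$, where $\div z\approx-\pi$. For this network to be admissible, $z$ has to be smooth.

\begin{lemma}[Smooth lifting of the pressure error]\label{lem:lift}
Let $\pi\in H^1(\Omega)$ have mean zero and let $0<\delta\le1$. There is $z\in C_c^\infty(\Omega)^d$ with
\[
\|z\|_1+\delta^{m-1}\|z\|_m\lesssim\|\pi\|,\qquad\|\div z+\pi\|^2\lesssim\delta\|\pi\|\,\|\pi\|_1+\delta^2\|\pi\|_1^2 .
\]
\end{lemma}

\begin{proof}
Let $\pi'\in C_c^\infty(\Omega)$ be the convolution of $\pi\mathbf 1_{\Omega\setminus S_{2\delta}}$ with a standard mollifier of radius $\delta$. Then $\|\pi'\|_j\lesssim\delta^{-j}\|\pi\|$ for $0\le j\le m-1$. Outside $S_{3\delta}$, $\pi'$ is the mollification of $\pi$, so the $L^2$-norm of $\pi'-\pi$ there is at most $\delta\|\nabla\pi\|$. On $S_{3\delta}$ this norm is at most $2\|\pi\|_{L^2(S_{4\delta})}$. By~\eqref{trace},
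\[
\|\pi'-\pi\|^2\lesssim\delta\|\pi\|\,\|\pi\|_1+\delta^2\|\pi\|_1^2 .
\]
Fix $\psi\in C_c^\infty(\Omega)$ with integral one and set $z=-\Bog(\pi'-\psi\int_\Omega\pi')$. Since $|\int_\Omega\pi'|\lesssim\|\pi'-\pi\|\lesssim\|\pi\|$, both claims follow from the properties of $\Bog$.
\end{proof}

We measure the error on level $\ell$ by
\[
X_\ell=\|v-v_\ell\|_1+\|p-p_\ell\|_{0,*},
\]
and write $\E_\ell$ for the expectation conditional on the levels before $\ell$.

\begin{lemma}[Error reduction]\label{lem:step}
There are $\alpha_1$ and $C_1$, depending only on $\Omega,m,s,C_a$, such that for $\alpha\ge\alpha_1$ and all $\ell\ge1$,
\[
\E_\ell X_\ell^2\le C_1\alpha^{-1/m}\big(X_{\ell-1}^2+\eps_\ell^2\big).
\]
\end{lemma}

\begin{proof}
We drop the index $\ell$ from the parameters~\eqref{param} and write $(v_-,p_-)=(v_{\ell-1},p_{\ell-1})$. No hidden constant depends on $\alpha$. Let $c$ be the mean of $p_-$, so that $\pi$ has mean zero. As $R_{\ell-1}\le R$, we have $\|v_-\|_m\le R$ and $\|p_--c\|_{m-1}\le R$. Put
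\[
\kappa=\alpha^{-1/m},\qquad Y=\max\{X_{\ell-1},\eps\},\qquad H=(Y/R)^{1/(m-1)} .
\]
From $\eps=Rh^{m-1}$ and $X_{\ell-1}\lesssim B+R\lesssim R$ we get $h\le H\lesssim1$.

\emph{Step 1: an inverse estimate.} We show that
\begin{equation}\label{inverse}
\|\sigma\|+\|\pi\|\lesssim Y,\qquad\|\sigma\|_1+\|\pi\|_1\lesssim Y/H .
\end{equation}
The first bound is immediate. For the second, note that $BH^{s-m}\le Bh^{s-m}\le R$. Hence~\eqref{smooth} gives $\|v^H\|_m\lesssim R$ and
\[
\|v-v^H\|_j\lesssim RH^{m-j}=YH^{1-j},\qquad j=1,2 .
\]
The function $u=v^H-v_-$ thus satisfies $\|u\|_1\lesssim Y$ and $\|u\|_m\lesssim R$. By interpolation, $\|u\|_2\lesssim Y(R/Y)^{1/(m-1)}=Y/H$, and so $\|v-v_-\|_2\lesssim Y/H$. The same argument, with all Sobolev indices lowered by one, applies to $\pi=(p-p^H)+(p^H+c-p_-)$. This proves~\eqref{inverse}.

\emph{Step 2: the comparison network.} For large $\alpha$ we have $\kappa H\le1$. Lemma~\ref{lem:lift} with $\delta=\kappa H$ and~\eqref{inverse} provide $z\in C_c^\infty(\Omega)^d$ with
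\[
\|z\|_1\lesssim Y,\qquad\|z\|_m\lesssim\kappa^{1-m}R,\qquad\|\div z+\pi\|^2\lesssim\kappa Y^2 .
\]
Let $g=v^h+z/\alpha$, and let $w=g_k$ be given componentwise by~\eqref{approx}. Since $\kappa^{1-m}/\alpha=\kappa$,
\[
\|w\|_m\lesssim\|g\|_m\lesssim R/A+\kappa R .
\]
Hence $w\in W_\ell$ if $\alpha$ is large. The remainder $y=w-v-z/\alpha=(w-g)+(v^h-v)$ satisfies
\[
\|y\|_j\lesssim k^{m-j}R+Bh^{s-j}\lesssim h^{1-j}\eps/A,\qquad j=0,1 .
\]
In particular, $\|w-v\|_1\lesssim Y/\alpha$. We now use $\div v=0$, $v=z=0$ on $\Gamma$, \eqref{trace}, \eqref{inverse} and $\lambda=\alpha^2/h$:
\begin{align*}
\alpha D(w)^2&=\alpha\|\nabla(y+z/\alpha)\|^2+\|\alpha\div y+\div z+\pi\|^2+\alpha\lambda|y+t/\lambda|_\Gamma^2\\
&\lesssim\alpha^2\|y\|_1^2+\frac{\|z\|_1^2}\alpha+\|\div z+\pi\|^2+\alpha\lambda\|y\|\,\|y\|_1+\frac\alpha\lambda\|\sigma\|\,\|\sigma\|_1\\
&\lesssim\frac{\eps^2}{\alpha^2}+\frac{Y^2}\alpha+\kappa Y^2+\frac{\eps^2}\alpha+\frac{h\,Y^2}{\alpha H}\ \lesssim\ \kappa Y^2 .
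\end{align*}

\emph{Step 3: the velocity.} For large $\alpha$ we have $k\le k_0$, and the new points resolve $k$. They are independent of $w$ and of the starting pair. Since $\omega_k\le k^{2-d}\log(1/k)$ and $k\le H$,
\begin{equation}\label{zeta}
\zeta^2\le A^{-1}\big(\|\sigma\|^2+k^2\|\sigma\|_1^2+k\|\sigma\|\,\|\sigma\|_1\big)\lesssim Y^2/\alpha^2 .
\end{equation}
Also $\tau+Rk^{m-1}\lesssim\eps/\alpha$. Lemma~\ref{lem:gen} therefore gives
\begin{equation}\label{velocity}
\E_\ell\big[\|v-v_\ell\|_1^2+D_N(v_\ell)^2\big]\lesssim\kappa Y^2/\alpha .
\end{equation}

\emph{Step 4: the pressure.} The function to be fitted is $b=p_--\alpha\div v_\ell$. By the definition of $D_N$,
\begin{equation}\label{target}
\|p+c-b\|_N^2=\|\pi+\alpha\div v_\ell\|_N^2\le\alpha D_N(v_\ell)^2 .
\end{equation}
Let $q=(p^h)_k+c$, using~\eqref{approx} with $j=m-1$. Then $\|q\|_{m-1,*}\lesssim R/A$, so $q\in Q_\ell$ for large $\alpha$. Moreover, $q$ is independent of the new points, and hence
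\[
\E_\ell\|q-p-c\|_N^2=\|q-p-c\|^2\lesssim\eps^2/A^2 .
\]
The definition of $p_\ell$ gives $\|p_\ell-q\|_N\le2\|q-b\|_N+\tau$. With~\eqref{velocity} and~\eqref{target} we obtain $\E_\ell\|p_\ell-q\|_N^2\lesssim\kappa Y^2$. Since $\|p_\ell-q\|_{m-1,*}\le2R$, estimate~\eqref{sa} yields
\[
\|p_\ell-q\|_{0,*}\lesssim\|p_\ell-q\|_N+R(k^{m-1}+\mathbf 1_{G^c}).
\]
Thus $\E_\ell\|p-p_\ell\|_{0,*}^2\lesssim\kappa Y^2$. Together with~\eqref{velocity}, this proves the lemma.
\end{proof}

We also consider \emph{stratified} interior points. For all large $N^{in}$, $\Omega$ can be split into $N^{in}$ cells of equal volume and diameter $\lesssim(N^{in})^{-1/d}$. This holds on every connected Ahlfors regular space of finite measure~\cite{GL}, in particular on $\overline\Omega$. One point is then drawn uniformly from each cell, independently. The formula for the loss stays the same.

\begin{theorem}[Optimal convergence of velocity and pressure]\label{thm:main}
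Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain, let $m>d/2+1$ be an integer and $2\le s\le m$, and assume~\eqref{reg} and~\eqref{approx}. There is $\alpha_0=\alpha_0(\Omega,m,s,C_a)$ such that for each $\alpha\ge\alpha_0$ and all $L\ge1$,
\[
\Big(\E\big[\|v-v_L\|_1^2+\|p-p_L\|_{0,*}^2\big]\Big)^{1/2}\le\alpha^2B\,2^{-(s-1)L}\le CB\Big(\frac{\log N}N\Big)^{(s-1)/d}.
\]
Here $N=\sum_{\ell=1}^L(N_\ell^{in}+N_\ell^{bnd})$, and $C$ depends only on $\alpha$, $d$ and $s$. If $d\ge3$ and level $\ell$ uses $N_\ell^{in}=\lceil Ak_\ell^{-d}\rceil$ stratified interior points, the bound is $CB\,N^{-(s-1)/d}$.
\end{theorem}

\begin{proof}
Choose $\alpha_0\ge\alpha_1$ so large that $C_1\alpha_0^{-1/m}\le4^{-m}$ and $X_0\le\alpha_0^2B$. The latter is possible because $X_0\lesssim B$. If $\E X_{\ell-1}^2\le\eps_{\ell-1}^2=4^{s-1}\eps_\ell^2$, then Lemma~\ref{lem:step} gives
\[
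\E X_\ell^2\le4^{-m}(4^{s-1}+1)\eps_\ell^2\le\eps_\ell^2 .
\]
The first inequality follows by induction. The second follows from $2^{dL}\le N\le C'L\,2^{dL}$, where $C'=C'(\alpha,d)$.

For stratified points the quadrature is still unbiased and the points are still independent. The sum of the second moments in Lemma~\ref{lem:mc} is unchanged, so that lemma holds. Estimate~\eqref{sa} now holds surely, by~\eqref{alt} with $\delta\simeq(N^{in})^{-1/d}\le k$, and~\eqref{sc} follows as before. Estimate~\eqref{sb} was not used. As $\omega_k=k^{2-d}$ for $d\ge3$, \eqref{zeta} remains valid. The proofs of Lemmas~\ref{lem:gen} and~\ref{lem:step} therefore apply, and now $N\le C'2^{dL}$.
\end{proof}

\begin{remark}[The Laplace problem]
For $-\Delta u=f$ with $u=0$ on $\Gamma$, omit the divergence term and the pressure update, and keep~\eqref{param}. The same proofs, with $\sigma=\nabla(u-u_-)$ and with $z=0$ in Lemma~\ref{lem:step}, give the rate of Theorem~\ref{thm:main} for $\|u-u_L\|_1$.
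\end{remark}

\section{Lower bounds}\label{sec:lower}

The exponent in Theorem~\ref{thm:main} cannot be improved by any method. The proof is Bakhvalov's averaging argument, see~\cite{Novak}, applied to solenoidal fields.

\begin{theorem}[Lower bound for all algorithms]\label{thm:lower}
Let $(\hat v,\hat p)$ be the output of a randomized algorithm that evaluates $f$ at no more than $N$ points, which may be chosen adaptively. Then
\[
\sup\E\|v-\hat v\|_1^2\gtrsim B^2N^{-2(s-1)/d},\qquad\sup\E\|p-\hat p\|_{0,*}^2\gtrsim B^2N^{-2(s-1)/d},
\]
where the suprema are over smooth, compactly supported solutions satisfying~\eqref{reg}.
\end{theorem}

\begin{proof}
Take $2N$ disjoint balls in $\Omega$ with centers $a_i$ and radius $h\simeq N^{-1/d}$, $h\le1$. Fix a solenoidal field $\psi\ne0$ and a function $\chi\ne0$ of mean zero, both smooth and compactly supported in the unit ball. For independent uniform signs $\xi_i$ put
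\[
v=\gamma Bh^s\sum_i\xi_i\,\psi\Big(\frac{x-a_i}h\Big),\qquad p=\gamma Bh^{s-1}\sum_i\xi_i\,\chi\Big(\frac{x-a_i}h\Big).
\]
For $j=0$ and $j=m$ we have $\|v\|_j\lesssim\gamma Bh^{s-j}$ and $\|p\|_j\lesssim\gamma Bh^{s-1-j}$. By interpolation, \eqref{reg} holds for a small constant $\gamma>0$.

One value of $f=-\Delta v+\nabla p$ depends on at most one sign. Condition on the internal randomness of the algorithm and on the signs of the balls it has visited. At least $N$ signs remain independent and uniform, whereas the output is fixed. The conditional mean square errors are thus at least the conditional variances of $\nabla v$ in $L^2$ and of $p$ in $L^2/\R$. Both are $\gtrsim NB^2h^{2s-2+d}\simeq B^2h^{2s-2}$. A supremum over the signs is at least the average.
\end{proof}

For $s=m$ the radius $R_\ell=AB$ is constant and Theorem~\ref{thm:main} gives an error $o(N^{-1/2})$. Without restarts this is impossible.

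\begin{lemma}[Lower bound for a single run]\label{lem:barrier}
Let $v\in C_c^\infty(\Omega)^d$ be solenoidal and nonzero, let $p=0$, and fix $R>0$. Let $W$ be any subset of $\{w:\|w\|_m\le R\}$ with $\theta W\subset W$ for $0\le\theta\le1$. Let $v_\N$ minimize~\eqref{loss} in $W$, with $(v_-,p_-)=0$ and $N=N^{in}$ independent uniform points. Then
\[
\E\|v-v_\N\|_1^2\ge\gamma/N\qquad\text{for }N\ge N_0,
\]
where $\gamma>0$ and $N_0$ do not depend on $W$, $\alpha$, $\lambda$ or $N^{bnd}$.
\end{lemma}

The scaling condition holds for networks with a linear output layer that are restricted only by the norm bound.

\begin{proof}
In this proof constants may depend on $v$ and $R$. Let $T(w)=\|\nabla w\|_N^2-(f,w)_N$. The derivative of $\theta\mapsto F(\theta v_\N)$ at $\theta=1$ is nonpositive, so $T(v_\N)\le0$.

On the other hand, $T(v)$ is the Monte Carlo sum of $|\nabla v|^2+v\cdot\Delta v=\frac12\Delta|v|^2$. This function has mean zero and does not vanish identically. By the central limit theorem there is $\gamma_1>0$ such that $T(v)\ge\gamma_1N^{-1/2}$ with probability at least $1/3$ for large $N$.

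Both $v$ and $v_\N$ are bounded in $C^1(\overline\Omega)$. By~\eqref{sb} with $k=(\log N/N)^{1/d}$, we have with probability at least $1/4$
\[
\gamma_1N^{-1/2}\le T(v)-T(v_\N)\lesssim\|\nabla(v-v_\N)\|_N+\|v-v_\N\|_N\lesssim\|v-v_\N\|_1+k^{m-1}.
\]
Since $m-1>d/2$, the last term is $o(N^{-1/2})$.
\end{proof}

\begin{remark}[A bound in $C^1$ is not enough]
Our $H^m$-bound is stronger than the $C^1$-bound that enters~\eqref{old}. For networks of unrestricted size, some strengthening is needed because of overfitting, compare~\cite{Rivera}. Take $v$ and $f$ as in Lemma~\ref{lem:barrier}. Using cutoff functions, make $2v$ constant near each $x_i$ without changing its value there. The result has $C^1$-norm at most $C\|v\|_{C^1}$ and loss $-2(f,v)_N$. Since $F(w)\ge-(f,w)_N$ for all $w$, a $\tau$-minimizer over a dense subset of a large $C^1$-ball satisfies $(f,v_\N)_N\ge2(f,v)_N-\tau^2$. The law of large numbers for $(f,w)_N$ is uniform on this ball, and $(f,v)=\|\nabla v\|^2>0$. Hence $v_\N$ does not converge to $v$ as $N\to\infty$ and $\tau\to0$, whatever the penalties.
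\end{remark}

\section{Network architectures}\label{sec:net}

Property~\eqref{approx} passes from a set of networks to every larger set, so one construction per architecture suffices. The following ones are standard.

\paragraph{Powers of the rectified linear unit}
Let the activation be $\varrho(x)=\max\{x,0\}^m$. For $d\in\{2,3\}$ and $s\le3$ one may take $m=3$, as in~\cite{EYu,MR}. All these networks belong to $W^{m,\infty}(\Omega)$. A univariate B-spline of degree $m$ is a combination of $m+2$ neurons. The shifts of $x^m=\varrho(x)+(-1)^m\varrho(-x)$ span all polynomials of degree at most $m$, so one layer can represent identities and products exactly. Hence tensor product splines on a grid of width $k$ are networks with $1+\lceil\log_2d\rceil$ hidden layers and $O(k^{-d})$ nonzero weights, compare~\cite{Lu}. Spline quasi-interpolation~\cite{Schumaker} of an extension of $g$ gives~\eqref{approx}. The networks in Theorem~\ref{thm:main} then need $O(N)$ weights.

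\paragraph{Cosine networks}
Let $\overline\Omega$ lie in an open cube $\Omega'$, and extend $g$ to an $\Omega'$-periodic function. Its Fourier sum over the frequencies up to $1/k$ is a network with one hidden layer of $O(k^{-d})$ cosine neurons, and it satisfies~\eqref{approx}.

In this case the norm constraints can be checked without quadrature. For arbitrary trainable frequencies, the Sobolev norms of such a network on $\Omega'$ are explicit functions of its weights, and they may replace the norms on $\Omega$ in the definitions of $W_\ell$ and $Q_\ell$. Indeed, they dominate the norms on $\Omega$, and the comparison networks in Lemma~\ref{lem:step} remain admissible because $\|g_k\|_{H^j(\Omega')}\lesssim\|g\|_j$.

\paragraph{Smooth activations}
For a smooth nonpolynomial activation such as $\tanh$, networks with one hidden layer and unrestricted width are dense in $H^m(\Omega)$, by~\cite[Theorem 4.1]{Pinkus}. They satisfy~\eqref{approx} for every $k$.

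\section{Conclusion}\label{sec:conc}

The quadrature error of the penalized Stokes energy is governed by the stress error of the pair from which training starts, independently of the penalties. For one run this sharpens the estimate of~\cite{MR}. With restarts and a pressure update, it gives both unknowns at the best rate available to any randomized algorithm. The order is exact for $d\ge3$ with stratified points, and optimal up to a logarithm otherwise.

The result is a statement about quadrature and approximation. It assumes that each run reaches the tolerance $\tau_\ell$ under a Sobolev norm constraint, and it does not bound the cost of doing so. The parameters use $s$ and $B$. The constants, including $\alpha_0$, depend on the dimension and have not been optimized or tested numerically. We do not know whether the logarithm can be removed for $d=2$.

\end{document}
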